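\documentclass{revtex4}
\usepackage{amsfonts}
\usepackage{amsmath}

\begin{document}

\title{Reproducible and Chaotic Responses of Passive Spiny Dendrites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a passive spiny dendrite always responds in the same way to a periodic stimulus. We use the two-state model of Fedotov, Al-Shamsi, Ivanov and Zubarev, in which particles are trapped in spines and removed there at a rate $R(n)$. We take $R$ increasing and analytic, with bounded slope. For Markovian spines there is at most one periodic response. We show that memory destroys this property, and we find exactly which removal laws preserve it. Let $a$ and $b$ be the infimum and supremum of the reaction order $nR'(n)/R(n)$. The periodic response is unique for all residence time distributions, periodic transport operators and periodic stimuli if and only if either $a\geq 1/2$ or $b\leq 1+(1-a)\inf_{z>0}\cosh ^{2}z/\sinh ^{2}((1-2a)z)$. For a Hill pump this means that the Hill coefficient is at most $2$. Sufficiency follows from the contraction of a $p$-Hellinger distance. Necessity is shown with a periodically driven system of compartments. Finally, for power-law residence times with any exponent $0<\mu <1$ and a small capture rate, we construct a steep increasing pump and a periodic stimulus for which a single well-mixed compartment has chaotic solutions.
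\end{abstract}

\maketitle

\section{Introduction}

Dendritic spines trap particles that travel along a dendrite, and this trapping makes the transport anomalous \cite{san}. Spines also remove particles by means of pumps and buffers. Fedotov and M\'{e}ndez \cite{FM} described these processes by a linear non-Markovian model. Fedotov, Al-Shamsi, Ivanov and Zubarev \cite{FAIZ} extended it to nonlinear removal, using the residence time variable of \cite{VR,YH}. They found that the removal rate enters the memory kernel of the flux from spines to dendrite, so that exchange and reaction are no longer separate terms.

Here we ask whether this coupling can change the qualitative dynamics. The system is \textit{passive}: particles do not reproduce, their motion does not depend on their density, and the total removal rate increases with the density. A Markovian compartmental system of this kind does not expand $L^{1}$ distances \cite{MKO}, and contraction is the standard route to a unique response to periodic input \cite{RBS}. \textit{Does a passive dendrite with memory still have a unique response?}

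To our knowledge this question has not been considered. Stationary profiles for subdiffusion with nonlinear degradation were calculated in \cite{FF}, and linearized reaction-subdiffusion systems were analyzed in \cite{YR}. Entropy and contraction methods are well developed for linear renewal equations \cite{MMP,BLM}. Mortality that depends on the total density goes back to Gurtin and MacCamy \cite{GM}. Stabilization in the presence of a source was studied in \cite{DVW} for a single crowding factor acting on the whole population, whereas here the factor varies in space and spares the particles in the dendrite. The closest result we know is due to Perthame, Rieutord and Salort \cite{PRS}, who proved $L^{1}$ non-expansion for conservative age-structured equations with an inhibitory renewal rate. For general nonlinear systems it is known that even global exponential stability does not guarantee a unique response to periodic forcing \cite{DS}.

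We obtain three results. Theorem 1 gives an explicit condition on the removal law under which a $p$-Hellinger distance between solutions never increases and the periodic response is unique. That linear Markov evolutions contract these distances is known (see \cite{LS}); the new point is their behavior under nonlinear removal. Theorem 2 shows that the condition is exact: every pump that violates it has two different periodic responses in some dendrite with time-periodic transport. Theorem 3 shows that chaos is possible for the power-law trapping of \cite{FAIZ} with no transport at all, when capture is slow and the pump and stimulus are suitably chosen.

\section{Two-state model with a stimulus}

Let $\xi _{1}(x,\tau ,t)$ and $\xi _{2}(x,\tau ,t)$ be the densities of particles with residence time $\tau $ in the shaft of the dendrite and in the spines, and let $n_{i}=\int_{0}^{\infty }\xi _{i}\,d\tau $. We take the balance equations of \cite{FAIZ} and add a stimulus $S_{i}(x,t)\geq 0$.

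\textit{In the shaft}
\begin{equation}
\frac{\partial \xi _{1}}{\partial t}+\frac{\partial \xi _{1}}{\partial \tau }=L_{x}\xi _{1}-\gamma _{1}\xi _{1},\qquad \xi _{1}(x,0,t)=\int_{0}^{\infty }\gamma _{2}\xi _{2}\,d\tau +S_{1}.  \label{m1}
\end{equation}

\textit{In the spines}
\begin{equation}
\frac{\partial \xi _{2}}{\partial t}+\frac{\partial \xi _{2}}{\partial \tau }=-\gamma _{2}\xi _{2}-r(n_{2})\xi _{2},\qquad \xi _{2}(x,0,t)=\int_{0}^{\infty }\gamma _{1}\xi _{1}\,d\tau +S_{2}.  \label{m2}
\end{equation}
The hazard functions $\gamma _{i}(\tau )$ determine the survival functions $\Psi _{i}(\tau )=\exp (-\int_{0}^{\tau }\gamma _{i})$. When $\gamma _{i}$ does not depend on $\tau $, we integrate $\tau $ out and use $n_{i}$ in place of $\xi _{i}$.

\textit{The dendrite.} The position $x$ ranges over a $\sigma $-finite measure space, such as a line, a tree, or a finite set of compartments weighted by their lengths. The operator $L_{x}$ describes a Markovian motion, for instance drift, diffusion or jumps. It may depend on time and may let particles leave the dendrite. The capture rate $\gamma _{1}$ may depend on $x$. We assume that:

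\begin{itemize}
\item the problem with $r=0$ and $S_{i}=0$ defines a strongly continuous evolution family $U(t,s)$ of positive contractions of $L^{1}$;

\item a particle in the shaft is eventually captured or lost, with probability one;

\item the stimulus supplies a finite mass in finite time.
\end{itemize}

Solutions $\xi =(\xi _{1},\xi _{2})$ are nonnegative mild solutions in $L^{1}$ (Appendix A). If $L_{x}$ and $S_{i}$ have period $\Theta $, a \textit{periodic response} is a solution of period $\Theta $. It need not exist, since a saturating pump can be overloaded.

\textit{The pump.} The total removal rate is $R(n)=nr(n)$. We call $R$ a pump if it is continuously differentiable on $[0,\infty )$, real analytic on $(0,\infty )$, and
\begin{equation*}
R(0)=0,\qquad R\not\equiv 0,\qquad 0\leq R^{\prime }\leq const.
\end{equation*}
A pump is therefore strictly increasing. Its local reaction order and the extreme values of this order are
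\begin{equation}
m(n)=\frac{nR^{\prime }(n)}{R(n)},\qquad a=\inf_{n>0}m(n),\qquad b=\sup_{n>0}m(n).
\end{equation}
For the Hill pump $R=Vn^{h}/(n_{0}^{h}+n^{h})$ with $h\geq 1$ we have $a=0$ and $b=h$.

If $\gamma _{2}$ is constant, the reaction is the scalar equation $\dot{n}_{2}=-R(n_{2})$, which preserves order and reduces differences. If $\gamma _{2}$ depends on $\tau $, the distribution of residence times matters. Wherever $m>1$, an excess of particles with one residence time causes a deficit of particles with all other residence times, so the comparison principle fails. The excess and the deficit then leave the spine at different times and need not cancel.

\section{Pumps with a reproducible response}

In this section we find the distances that the nonlinear system does not expand. Define
\begin{equation}
B(a)=1+(1-a)\inf_{z>0}\frac{\cosh ^{2}z}{\sinh ^{2}\left( (1-2a)z\right) },\qquad 0\leq a<\frac{1}{2},  \label{B}
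\end{equation}
and $B(a)=\infty $ for $a\geq 1/2$. For example, $B(0)=2$ and $B(1/4)=7$. The $p$-Hellinger distance is given by
\begin{equation}
d_{p}(\xi ,\tilde{\xi})^{p}=\sum_{i=1,2}\iint \left| \xi _{i}^{1/p}-\tilde{\xi}_{i}^{1/p}\right| ^{p}d\tau \,dx.
\end{equation}
It induces the $L^{1}$ topology and satisfies $d_{p}^{p}\leq d_{1}$ \cite[Theorem 2.5]{LS}.

\medskip \noindent \textbf{Theorem 1.} \textit{Let $R$ be a pump with $b\leq B(a)$, and put $p=1/(1-\min (a,1/2))$. For every dendrite and stimulus, the distance $d_{p}$ between two solutions is a nonincreasing function of time. If transport and stimulus have period $\Theta $, there is at most one periodic response. When it exists, it is stable and attracts every solution for which $\{\xi (k\Theta )\}_{k\geq 0}$ is relatively compact in $L^{1}$.} \medskip

To prove this, we first consider the reaction alone, $\dot{\xi}_{2}=-r(n)\xi _{2}$, at one point $x$, writing $n=n_{2}$. We show that
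\begin{equation}
\frac{d}{dt}\int \left| \xi _{2}^{1/p}-\tilde{\xi}_{2}^{1/p}\right| ^{p}d\tau \leq -\mathcal{D}(\xi _{2},\tilde{\xi}_{2}),  \label{diss}
\end{equation}
where $\mathcal{D}\geq 0$ is continuous in $L^{1}(d\tau )$ and vanishes only when $\xi _{2}=\tilde{\xi}_{2}$.

\textit{The case $p=1$.} Here $0\leq m\leq 2$. Suppose $n\geq \tilde{n}$, write $r=r(n)$ and $\tilde{r}=r(\tilde{n})$, and let $c=\int \min (\xi _{2},\tilde{\xi}_{2})\,d\tau \leq \tilde{n}$. The distance equals $n+\tilde{n}-2c$, and $\dot{c}\geq -\max (r,\tilde{r})c$. Thus (\ref{diss}) holds with
\begin{equation*}
\mathcal{D}=rn+\tilde{r}\tilde{n}-2\max (r,\tilde{r})c.
\end{equation*}
If $r\leq \tilde{r}$, then $\mathcal{D}\geq R(n)-R(\tilde{n})$. If $r>\tilde{r}$, we use $\tilde{r}\geq r\tilde{n}/n$, which follows from $m\leq 2$, and get $\mathcal{D}\geq r(n-\tilde{n})^{2}/n$. So $\mathcal{D}>0$ when $n\neq \tilde{n}$. When $n=\tilde{n}$ we have $\mathcal{D}=2r(n-c)$, which vanishes only if the densities coincide.

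\textit{The case $1<p\leq 2$.} Put $u_{0}=\xi _{2}^{1/p}$, $\Delta =\tilde{\xi}_{2}^{1/p}-u_{0}$, $u_{s}=u_{0}+s\Delta $ and $n(s)=\int u_{s}^{p}\,d\tau $. We use the notation $g^{\langle p-1\rangle }=|g|^{p-1}\mathrm{sgn}\,g$. Then (\ref{diss}) is an equality with
\begin{equation*}
\mathcal{D}=\left[ r(n(s))\int u_{s}\Delta ^{\langle p-1\rangle }d\tau \right] _{s=0}^{s=1}.
\end{equation*}
Suppose $\Delta \neq 0$. For $0<s<1$ let $E$ denote the average with respect to the probability density $u_{s}^{p}/n(s)$, and let $g=\Delta /u_{s}$. Differentiating in $s$ and using $n^{2}r^{\prime }=(m-1)R$, we find
\begin{equation}
\mathcal{D}=\int_{0}^{1}R(n(s))\,E|g|^{p}\left[ 1+p\left( m(n(s))-1\right) \chi \right] ds,\qquad \chi =\frac{Eg\;Eg^{\langle p-1\rangle }}{E|g|^{p}}.  \label{D}
\end{equation}
Every nonzero real random variable $g\in L^{p}$ satisfies (Appendix B)
\begin{equation}
-\kappa \leq \chi \leq 1,\qquad \kappa =\sup_{z>0}\frac{\sinh ^{2}\left( (2/p-1)z\right) }{\cosh ^{2}z}.  \label{chi}
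\end{equation}
Moreover, $\chi =1$ only if $g$ is constant. For $p<2$, $\chi =-\kappa $ only if $g$ takes both signs and a nonzero multiple of $g$ has all its values in a certain finite set $Z_{p}\not\ni 0$.

Our choice of $p$ gives $p(m-1)\geq -1$, and the hypothesis $b\leq B(a)$ gives $p(m-1)\kappa \leq 1$. Hence the bracket in (\ref{D}) is nonnegative. It can vanish in only two ways.

The first is $\chi =1$ and $m(n(s))=1-1/p$. Then the two densities are proportional, so $n(s)$ is strictly monotone. If this happened for a set of $s$ of positive measure, analyticity would give $R=const\cdot n^{1-1/p}$, which has unbounded slope.

The second is $p<2$ and $\chi =-\kappa $. If $\Delta (\tau )>0>\Delta (\tau ^{\prime })$, the ratio $g(\tau )/g(\tau ^{\prime })$ is strictly monotone in $s$. Equality requires it to be a ratio of two elements of $Z_{p}$, for almost all such pairs. This is possible for only finitely many $s$. Hence $\mathcal{D}>0$, and (\ref{diss}) is established.

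\textit{The full system.} Transport, exchange and a common stimulus do not increase $d_{p}$. Combining them with (\ref{diss}) gives (Appendix A)
\begin{equation}
d_{p}(\xi (t),\tilde{\xi}(t))^{p}+\int_{t_{0}}^{t}\!\int \mathcal{D}(\xi _{2},\tilde{\xi}_{2})\,dx\,dt^{\prime }\leq d_{p}(\xi (t_{0}),\tilde{\xi}(t_{0}))^{p}.  \label{H}
\end{equation}
This proves monotonicity and stability.

Let $\xi ^{\ast }$ be a periodic response and let $\{\xi (k\Theta )\}$ be relatively compact. The distance between $\xi $ and $\xi ^{\ast }$ decreases to a limit $d$. A limit point of $\xi (k\Theta )$ generates a solution that stays at the constant distance $d$ from $\xi ^{\ast }$. By (\ref{H}), its spine component equals $\xi _{2}^{\ast }$. The difference of the shaft components then evolves with no inflow and tends to zero. Hence $d=0$. In particular any second periodic response equals $\xi ^{\ast }$. This proves Theorem 1.

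For constant $\gamma _{2}$ the same argument works for every pump, with $p=1$ and $\mathcal{D}=|R(n)-R(\tilde{n})|$. Any failure of uniqueness is therefore caused by memory in the spines.

\section{Multiple responses beyond the threshold}

We now show that the condition $b\leq B(a)$ cannot be weakened, for any pump.

\medskip \noindent \textbf{Theorem 2.} \textit{Let $R$ be a pump with $b>B(a)$. There are a dendrite and a bounded periodic stimulus with at least two periodic responses. The dendrite consists of finitely many compartments, some without spines. The transport consists of jumps and outflow with bounded rates, of the same period as the stimulus. The capture rates do not depend on $\tau $, and the residence time in spines is uniformly distributed on an interval.} \medskip

The idea is to alternate two operations. At a density where the order $m$ is low, the pump removes mass while leaving much of a perturbation in place. At a density where $m$ is high, a perturbation carried by a small group of particles is passed to a larger group sharing the same spines. Memory allows the groups to be separated afterwards. We first study this cycle as a finite-dimensional map.

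\textit{Choice of parameters.} Since $b>B(a)$, there are densities $n_{\pm }$ with orders $m_{\pm }=m(n_{\pm })$, $m_{-}<1/2$, and a number $z>0$ such that
\begin{equation*}
H(\theta )=(m_{+}-1)\frac{\sinh ^{2}\left( (2\theta -1)z\right) }{\cosh ^{2}z}-\theta
\end{equation*}
is positive at $\theta _{0}=1-m_{-}$. The function $H$ is strictly convex and $H(1/2)<0$, so $H^{\prime }(\theta _{0})>0$. Put $w=e^{-2z}$. Choose positive fractions $f_{0},f_{1},f_{2}$ with sum $1$ such that
\begin{equation}
f_{2}=wf_{1},\qquad f_{0}\,r(n_{-})=\alpha H^{\prime }(\theta _{0}),\qquad \text{where }\alpha =(f_{1}+f_{2})\,r(n_{+}).  \label{f}
\end{equation}

\textit{The cycle.} Let $q(n)$ be the fraction of an initial density $n$ that survives for a time $T$ under $\dot{n}=-R(n)$. As $T\rightarrow 0$,
\begin{equation}
q(n)=1-Tr(n)+o(T),\qquad nq^{\prime }(n)=-Tr(n)\left( m(n)-1\right) +o(T).  \label{q}
\end{equation}
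Define $\delta >0$ by
\begin{equation}
e^{-\delta }=f_{0}\,q(n_{-})+(f_{1}+f_{2})\,q(n_{+}),  \label{delta}
\end{equation}
and let $J$ be an odd integer nearest to $4z/\delta $. Then $J\geq 3$ for small $T$, and $e^{J\delta }\rightarrow w^{-2}$.

Consider groups of particles with masses $M_{k}$. Group $k$ sends the fraction $f_{0}$ to the spines of a \textit{single site} $k$, the fraction $f_{1}$ to a \textit{shared site} $k$, and the fraction $f_{2}$ to the shared site $k-J$. If the sites have lengths $l_{k}^{-}$ and $l_{k}^{+}$, the densities there are
\begin{equation*}
\nu _{k}^{-}=\frac{f_{0}M_{k}}{l_{k}^{-}},\qquad \nu _{k}^{+}=\frac{f_{1}M_{k}+f_{2}M_{k+J}}{l_{k}^{+}}.
\end{equation*}
After the time $T$ the survivors of group $k$ are collected and become group $k-1$:
\begin{equation}
\mathcal{M}_{k-1}(M)=M_{k}\left[ f_{0}\,q(\nu _{k}^{-})+f_{1}\,q(\nu _{k}^{+})+f_{2}\,q(\nu _{k-J}^{+})\right] .  \label{map}
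\end{equation}
Put $M_{k}^{\ast }=e^{k\delta }$ and choose the lengths so that $\nu _{k}^{\pm }=n_{\pm }$ when $M=M^{\ast }$. Only $M_{1},\dots ,M_{K}$ are kept as variables. The other groups that occur in (\ref{map}) for $2\leq k\leq K+1$ are supplied afresh in each cycle, with masses $M_{k}^{\ast }$. By (\ref{delta}), $M^{\ast }$ is a fixed point of $\mathcal{M}$. Since $\mathcal{M}_{k-1}\leq M_{k}$, the box
\begin{equation*}
\mathcal{B}=\{0\leq M_{k}\leq M_{K+1}^{\ast }+K+1-k,\quad 1\leq k\leq K\}
\end{equation*}
is mapped into itself, with a margin of $1$ in each upper bound. It contains $M^{\ast }$ in its interior.

\textit{Instability.} Substitute $M_{k}=M_{k}^{\ast }(1+(-1)^{k}G_{k})$. Because $J$ is odd, the linearization of (\ref{map}) is $G\mapsto -AG$, where the nonzero entries of the $K\times K$ matrix $A$ are
\begin{equation*}
A_{k,k+1}=c_{0},\qquad A_{k,k+1+J}=c_{+},\qquad A_{k,k+1-J}=c_{-}.
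\end{equation*}
With $\phi =f_{1}/(f_{1}+f_{2}e^{J\delta })$ and $\sigma _{\pm }=e^{\delta }n_{\pm }q^{\prime }(n_{\pm })$, the coefficients are
\begin{equation*}
c_{+}=-\sigma _{+}f_{1}(1-\phi ),\qquad c_{-}=-\sigma _{+}f_{2}\phi ,\qquad c_{0}=1+\sigma _{-}f_{0}+\sigma _{+}\left( f_{1}\phi +f_{2}(1-\phi )\right) .
\end{equation*}
As $T\rightarrow 0$ we have $\phi \rightarrow w/(1+w)$. By (\ref{f}) and (\ref{q}), up to terms $o(T)$,
\begin{equation*}
c_{+}=\frac{T\alpha (m_{+}-1)}{(1+w)^{2}},\quad c_{-}=w^{2}c_{+},\quad c_{0}=1+T\alpha H^{\prime }(\theta _{0})\theta _{0}-2wc_{+},\quad \delta =T\alpha \left( 1+H^{\prime }(\theta _{0})\right) .
\end{equation*}
All three coefficients are positive for small $T$. Using $(w^{\theta }-w^{1-\theta })^{2}/(1+w)^{2}=\sinh ^{2}((2\theta -1)z)/\cosh ^{2}z$, we obtain
\begin{eqnarray}
\hat{A}(\theta ) &\equiv &e^{-\theta \delta }\left( c_{0}+c_{+}e^{-\theta J\delta }+c_{-}e^{\theta J\delta }\right)   \notag \\
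&=&1+T\alpha \left[ H(\theta )-H^{\prime }(\theta _{0})(\theta -\theta _{0})\right] +o(T),  \label{symbol}
\end{eqnarray}
locally uniformly in $\theta $. The bracket has the minimum $H(\theta _{0})>0$ and tends to infinity with $|\theta |$. Since $\hat{A}$ is convex, it follows that $\Lambda =\min_{\theta }\hat{A}(\theta )>1$ for small $T$. We fix such a $T$.

At the minimizing $\theta $, the three terms of $\hat{A}/\Lambda $ are the probabilities of the steps $1$, $1+J$ and $1-J$ of a random walk on $\mathbb{Z}$ with mean zero. Let $\pi _{L}$ be the probability that it is at its starting point after $L$ steps. The walk is recurrent, so $\sum_{L}\pi _{L}=\infty $, and $\Lambda ^{L}\pi _{L}>1$ for some $L$. For large $K$ the number $\Lambda ^{L}\pi _{L}$ is a diagonal entry of $A^{L}$. We can therefore fix $K\geq J$ such that the spectral radius satisfies $\rho (A)>1$.

\textit{A fixed point of negative index.} Now decrease $f_{2}$, discarding the unused particles. We keep $f_{0},f_{1},T,J,K$ fixed and recompute $\delta $, $M^{\ast }$ and the lengths as above. The coefficients remain positive, since $c_{0}=1+O(T)$ uniformly in $f_{2}$. As $f_{2}\rightarrow 0$ the matrix becomes strictly triangular, so $\rho (A)\rightarrow 0$.

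Consider the largest $f_{2}$ below the original value at which $\rho (A)=1$. Any $J$ consecutive indices form a cycle in the graph of $A$, so $A$ is irreducible and has odd period. By the Perron--Frobenius theorem, $1$ is a simple eigenvalue of $A$ and $-1$ is not an eigenvalue. For slightly larger $f_{2}$, the only eigenvalue of $A^{2}$ in $[1,\infty )$ is therefore the simple eigenvalue $\rho (A)^{2}>1$. We fix this $f_{2}$. Then
\begin{equation}
\det (I-A^{2})<0,  \label{index}
\end{equation}
so $M^{\ast }$ is an isolated fixed point of $\mathcal{M}^{2}$ with index $-1$. The total index in the invariant box is $+1$, so another fixed point exists. In Appendix C we realize the cycle by (\ref{m1}), (\ref{m2}) with bounded rates and show that this count persists. This completes the proof of Theorem 2.

\textit{Saturating pumps.} A bounded pump has $a=0$. By Theorems 1 and 2, its periodic response is unique in every dendrite if and only if $R(n)/n^{2}$ is nonincreasing. For a Hill pump the condition is $h\leq 2$. It also holds for any finite sum of Hill pumps with coefficients between $1$ and $2$.

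\section{Chaos for power-law residence times}

The dendrite of Theorem 2 was designed for the purpose. In this section we return to the transition rates used in \cite{FAIZ} to describe anomalous transport,
\begin{equation}
\gamma _{1}=const,\qquad \gamma _{2}(\tau )=\frac{\mu }{\beta +\tau },\qquad 0<\mu <1,\quad \beta >0.  \label{power}
\end{equation}
We consider a single compartment of unit length with $L_{x}=0$, and write $N=n_{1}+n_{2}$ for the total mass. The pump is the sum of a Michaelis--Menten term and a Hill term:
\begin{equation}
R(n)=V\frac{hn}{1+hn}+V^{2}\frac{n^{h}}{1+n^{h}}.  \label{pump}
\end{equation}

\medskip \noindent \textbf{Theorem 3.} \textit{For all $\mu $ and $\beta $ in (\ref{power}) and every sufficiently small $\gamma _{1}>0$, there are $V>0$, $h>1$, a bounded $\Theta $-periodic stimulus $S_{2}\geq 0$ with $S_{1}=0$, and disjoint compact intervals $I_{0},I_{1}$ with the following property. For every sequence $s_{0},s_{1},\dots $ of zeros and ones without two consecutive ones, some solution satisfies $N(k\Theta )\in I_{s_{k}}$ for all $k\geq 0$.} \medskip

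Thus the number of distinguishable responses grows exponentially with the number of periods.

Put $\eta =1/50$ and measure the mass by $Y=(N-\eta )/V^{2}$. We call a state \textit{old} if
\begin{equation}
n_{1}+\int_{0}^{\infty }\gamma _{2}\xi _{2}\,d\tau \leq V^{3}.  \label{old}
\end{equation}
In an old state almost all particles are in the spines and are nearly immobile.

One period of the stimulus has two parts. The first consists of sixteen pulses, each of which holds $n_{2}$ close to the threshold $1$ of the Hill term for a unit of time. A small excess of old particles switches this term on. The extra removal then falls mainly on young particles, which soon leave the spines. The excess of old particles survives and triggers the same extra removal at every pulse, so the pump overcompensates for it. The second part is one large pulse followed by a long pause, during which the state becomes old again.

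In Appendix D we construct this stimulus for small $V$ and large $h$, and prove the following. Every old state with $-1\leq Y\leq 9$ is carried in one period to an old state, whose mass $Y^{\prime }$ satisfies
\begin{equation}
Y^{\prime }=10+O(V)\quad \text{if }Y=-1,\qquad \qquad Y^{\prime }=Y-5+O(V)\quad \text{if }3\leq Y\leq 9.  \label{return}
\end{equation}

Theorem 3 now follows by the stretching argument for topological horseshoes \cite{KY,ZZ}. Let $I_{0}$ and $I_{1}$ correspond to $-1\leq Y\leq 3$ and $7/2\leq Y\leq 9$. Say that a continuous path of old states \textit{crosses} $I_{s}$ if its mass stays in $I_{s}$ and runs from one end to the other. Such paths exist: take $n_{1}=0$ and multiples of a density $\xi _{2}$ supported at large $\tau $. By (\ref{return}), the ends of $I_{0}$ are sent close to $10$ and $-2$, and the ends of $I_{1}$ close to $-3/2$ and $4$. The period map is continuous. So the image of a path crossing $I_{0}$ contains subpaths crossing $I_{0}$ and $I_{1}$, and the image of a path crossing $I_{1}$ contains a subpath crossing $I_{0}$. An admissible sequence therefore selects nested compact subpaths of an initial path. Any point of their intersection gives the required solution.

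\section{Conclusions}

We asked whether the coupling between exchange and removal found in \cite{FAIZ} can make a passive dendrite respond in more than one way to the same periodic stimulus. It can, and within our class of pumps those that always prevent it are exactly the ones with $b\leq B(a)$. For these pumps the $L^{1}$ contraction of the Markovian model is replaced by contraction in a $p$-Hellinger distance, with $p$ determined by the lowest reaction order. For Hill pumps the critical coefficient is $2$. With power-law trapping and slow capture, a steep pump can produce chaos in a single compartment.

The criterion is exact when all dendrites are allowed. A given residence time distribution and a given transport operator may tolerate more pumps. The parameters in Theorem 3 were chosen to make the proof work and are not meant to be physiological, and we have not shown that the chaotic solutions are attracting. It would be interesting to find the critical Hill coefficient, if there is one, for the rates (\ref{power}) with ordinary diffusion along the shaft.

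\section{Appendix A}

Here we define solutions and prove (\ref{H}). Let $F(\xi )=(0,r(n_{2})\xi _{2})$, where $n_{2}=\int |\xi _{2}|\,d\tau $ for signed densities. We have $r\leq \sup R^{\prime }$ and
\begin{equation*}
|r(n)-r(\tilde{n})|\,\tilde{n}\leq |R(n)-R(\tilde{n})|+r(n)|n-\tilde{n}|,
\end{equation*}
so $F$ is globally Lipschitz on $L^{1}$. Let $W(t,s)$ be the evolution with the stimulus but without removal. Then $W(t,s)\xi $ is the sum of $U(t,s)\xi $ and a nonnegative term that does not depend on $\xi $. The equation
\begin{equation*}
\xi (t)=W(t,0)\xi (0)-\int_{0}^{t}U(t,s)F(\xi (s))\,ds
\end{equation*}
has a unique solution, which depends continuously on $\xi (0)$.

Let $[t]$ be the last multiple of $\epsilon $ not exceeding $t$. Define $\xi ^{\epsilon }\geq 0$ by solving $\dot{\xi}=-F(\xi )$ on each interval $[k\epsilon ,(k+1)\epsilon )$ and applying $W((k+1)\epsilon ,k\epsilon )$ at its end. Then
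\begin{equation*}
\xi ^{\epsilon }(t)=W([t],0)\xi (0)-\int_{0}^{t}U([t],[s])F(\xi ^{\epsilon }(s))\,ds.
\end{equation*}
Strong continuity and Gronwall's inequality give $\xi ^{\epsilon }\rightarrow \xi $ in $L^{1}$, uniformly on bounded time intervals. In particular $\xi \geq 0$.

The function $\varphi (u,v)=|u^{1/p}-v^{1/p}|^{p}$ is homogeneous of degree one. It is convex, because $\partial _{u}\varphi (u,1)=(1-u^{-1/p})^{\langle p-1\rangle }$ is nondecreasing. It is therefore a supremum of countably many linear forms, which gives $\varphi (U\xi ,U\tilde{\xi})\leq U\varphi (\xi ,\tilde{\xi})$. It is also subadditive, so $\varphi (u+c,v+c)\leq \varphi (u,v)$ for $c\geq 0$. Hence $W$ does not increase $d_{p}$. Together with (\ref{diss}), this proves (\ref{H}) for the approximations. The continuity of $\mathcal{D}$ and Fatou's lemma give (\ref{H}) in the limit.

\section{Appendix B}

We prove (\ref{chi}) and its equality cases. Two-valued extremal variables also occur in the related problem of finding the norm of $g\mapsto g-Eg$ in $L^{p}$ \cite{Fr,Mori}.

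H\"{o}lder's inequality gives $|Eg|\leq \Vert g\Vert _{p}$ and $|Eg^{\langle p-1\rangle }|\leq \Vert g\Vert _{p}^{p-1}$. Hence $\chi \leq 1$, with equality only for constant $g$. For $p=2$ we have $\chi \geq 0=\kappa $. From now on let $1<p<2$, so that $0<\kappa <\infty $.

\textit{Two values.} Let $g$ take the values $1$ and $-y<0$ with probabilities in the ratio $w:1$. Put $X=w+y^{p}/w\geq 2y^{p/2}$ and $y^{p/2}=e^{-2z}$, where $z\in \mathbb{R}$. Then
\begin{equation}
-\chi =\frac{y+y^{p-1}-X}{1+y^{p}+X}\leq \left( \frac{y^{(p-1)/2}-y^{1/2}}{1+y^{p/2}}\right) ^{2}=\frac{\sinh ^{2}\left( (2/p-1)z\right) }{\cosh ^{2}z}\leq \kappa .  \label{two}
\end{equation}

\textit{A pointwise bound.} For $c>0$ let
\begin{equation*}
\omega (g)=cg-c^{-1}g^{\langle p-1\rangle }-\kappa |g|^{p}.
\end{equation*}
Its maxima over $g\geq 0$ and over $g\leq 0$ are continuous in $c$. As $c$ runs from $0$ to $\infty $, the first goes from $0$ to $\infty $ and the second from $\infty $ to $0$. Fix $c$ so that they have a common value $\Omega $.

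Suppose $\Omega >1$. The maxima are then attained at points $g_{+}>0>g_{-}$. Give these two points probabilities such that $cEg=-c^{-1}Eg^{\langle p-1\rangle }$. This is possible because $cg+c^{-1}g^{\langle p-1\rangle }$ has the sign of $g$. With $v=cEg$, inequality (\ref{two}) gives $\kappa E|g|^{p}\geq v^{2}$. Hence $\Omega =E\omega (g)\leq 2v-v^{2}\leq 1$, a contradiction. So $\omega \leq 1$ everywhere.

\textit{The general case.} Suppose $\chi <0$, so that $g$ takes both signs. Multiply $g$ by a constant so that $Eg>0$ and $Eg\,Eg^{\langle p-1\rangle }=-1$. Then
\begin{equation*}
1\geq E\omega (g)=cEg+\frac{1}{cEg}-\kappa E|g|^{p}\geq 2-\kappa E|g|^{p},
\end{equation*}
which gives $\chi \geq -\kappa $. Equality forces $g$ to lie in $Z_{p}=\{\omega =1\}$ almost surely. This set is compact and does not contain $0$. It is finite because $\omega $ is analytic and nonconstant on each open half-line.

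\section{Appendix C}

We realize the map (\ref{map}) by a dendrite. Let $\epsilon >0$ be small. The compartments are:

\begin{itemize}
\item single sites $2\leq k\leq K+1$ and shared sites $2-J\leq k\leq K+1$, with the lengths chosen above and $\gamma _{1}=\epsilon ^{-2}$;

\item a store and a buffer for each $2-J\leq k\leq K+1+J$, with unit length and $\gamma _{1}=0$.
\end{itemize}

The stores $1,\dots ,K$ hold the masses $M_{k}$. We call the other stores auxiliary. The residence time in spines is uniform on $[T,T+\epsilon ]$. To \textit{drain} a compartment means to let the particles in its shaft jump out at rate $\epsilon ^{-3}$. The following schedule is repeated with period $3T$.

\begin{enumerate}
\item On $[0,\epsilon ]$, store $k$ is drained into single site $k$, shared site $k$ and buffer $k$ with probabilities $f_{0},f_{1},f_{2}$. Any remainder leaves the dendrite.

\item On $[2\epsilon ,3\epsilon ]$, buffer $k$ is drained into shared site $k-J$.

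\item On $[T,T+2\epsilon ]$, the single and shared sites $k$ are drained into store $k-1$.

\item On $[T+2\epsilon ,T+4\epsilon ]$, shared site $k-J$ is drained into store $k-1$.

\item On $[T+4\epsilon ,3T]$, all sites and buffers are drained out of the dendrite. The stimulus delivers the mass $M_{k}^{\ast }$ to each auxiliary store $k$ at a constant rate.
\end{enumerate}

A jump whose destination does not exist, or is an auxiliary store, leads out of the dendrite. This dendrite satisfies the assumptions of Section II.

Consider first a particle that starts in a store, and ignore removal. With probability $1-O(\epsilon )$ it follows the intended route. If it is sent to a site in step 1, it is captured before time $\epsilon /2$ and released in $[T,T+3\epsilon /2]$. If it is sent in step 2, it is captured in $[2\epsilon ,5\epsilon /2]$ and released in $[T+2\epsilon ,T+7\epsilon /2]$. In both cases it is drained before it is captured again. Also, step 5 lasts longer than a residence time. So a particle with any initial state ends the period in one of the stores $1,\dots ,K$ or outside the dendrite, with probability $1-O(\epsilon )$.

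Write a state as $(M,\zeta )$, where $\zeta $ collects all components other than $M_{1},\dots ,M_{K}$. Let $\zeta ^{\ast }$ have the masses $M_{k}^{\ast }$ in the auxiliary stores and vanish elsewhere. Let $\mathcal{Z}$ be the set of nonnegative $\zeta $ within $L^{1}$ distance $\sqrt{\epsilon }$ of $\zeta ^{\ast }$, and start from $\mathcal{C}=\mathcal{B}\times \mathcal{Z}$. Since $r$ is bounded, the spine densities at time $3\epsilon $ are $\nu _{k}^{\pm }+o(1)$. Until time $T$ they obey $\dot{n}=-R(n)$, apart from an exchange of total mass $o(1)$. Particles on the intended route suffer removal $O(\epsilon )$ outside this interval. The period map therefore satisfies
\begin{equation}
\mathcal{P}(M,\zeta )=\left( \mathcal{M}(M)+o(1),\;\zeta ^{\ast }+O(\epsilon )\right)   \label{close}
\end{equation}
uniformly on $\mathcal{C}$. For small $\epsilon $ it maps the closed bounded convex set $\mathcal{C}$ into itself.

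The map $\mathcal{P}$ is continuous, and it is compact for fixed $\epsilon $. Indeed, in each site
\begin{equation*}
\xi _{2}(\tau ,3T)=\gamma _{1}n_{1}(3T-\tau )\Psi _{2}(\tau )\exp \left( -\int_{3T-\tau }^{3T}r(n_{2})\,dt\right) ,\qquad 0\leq \tau \leq T+\epsilon .
\end{equation*}
For $t>T+\epsilon $ the flux out of the spines is at most $\sup \gamma _{1}n_{1}$, so $n_{1}$ is uniformly Lipschitz there. The Arzel\`{a}--Ascoli theorem now gives compactness.

We use the fixed point index for compact maps of closed convex sets \cite{GD}. The index of $\mathcal{P}^{2}$ on $\mathcal{C}$ is $1$. Let $\mathcal{U}\subset \mathcal{B}$ be an open ball around $M^{\ast }$ whose closure contains no other fixed point of $\mathcal{M}^{2}$. By (\ref{close}), for small $\epsilon $ the linear homotopy from $\mathcal{P}^{2}$ to $(\mathcal{M}^{2}(M),\zeta ^{\ast })$ has no fixed point on $\partial \mathcal{U}\times \mathcal{Z}$. By (\ref{index}), the index of $\mathcal{P}^{2}$ on $\mathcal{U}\times \mathcal{Z}$ is $-1$. Hence $\mathcal{P}^{2}$ has one fixed point in this set and another outside it. They give two responses of period $\Theta =6T$, which is also a period of the transport and the stimulus.

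\section{Appendix D}

We construct the stimulus of Theorem 3 and prove (\ref{return}). Write $n=n_{2}$. The parameters are chosen in the following order: a pause length $\ell $, a small $\gamma _{1}$, a small $V$, a large pulse mass $\Gamma $, and a large $h$. Constants in $O(V)$ do not depend on $\Gamma $, $h$ or the initial old state. Note that $R\leq V+V^{2}\leq 2V$.

\textit{The sixteen pulses.} Add to the spines a state $\tau =\infty $ from which particles do not escape. We define a reference solution $\xi ^{\ast }$ that starts with mass $\eta $ in this state and has the constant total removal rate $V$, so that $r=V/n^{\ast }$.

Divide $[0,t_{1}]$, where $t_{1}=16(\ell +2)$, into sixteen equal blocks. In the first unit of time of each block, $n^{\ast }$ is raised linearly to $1$. In the second unit, which we call a plateau, it is held at $1$. During these two units the stimulus is therefore
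\begin{equation*}
S_{2}=\dot{n}^{\ast }+V+\int \gamma _{2}\xi _{2}^{\ast }\,d\tau -\gamma _{1}n_{1}^{\ast }.
\end{equation*}
During the remaining pause $S_{2}=0$. Let $\Pi $ be the union of the plateaus. For $s\leq t$, let $P(s,t)$ be the probability that a particle drawn from $\xi _{2}^{\ast }(s)/n^{\ast }(s)$ and moving without removal is in a spine at time $t$.

Take first $\gamma _{1}=V=0$. The total injected mass is at most $32(1+\mu /\beta )$, whatever $\ell $ is. Choose $\ell $ so that $32(1+\mu /\beta )\Psi _{2}(\ell )\leq \eta $. Then $n^{\ast }\leq 2\eta $ at the start of each block, and $P(s,t)\leq 2\eta $ when $s$ and $t$ lie on different plateaus. Moreover $S_{2}\geq 1-2\eta $ during each rise, $S_{2}\geq (1-\eta )\gamma _{2}(t_{1})$ on the plateaus, and $\dot{n}^{\ast }\leq -\gamma _{2}(t_{1})(n^{\ast }-\eta )$ in the pauses.

The reference solution depends continuously on $\gamma _{1}$ and $V$. So for all small values of these parameters $S_{2}$ is bounded and nonnegative, and
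\begin{equation}
\frac{\eta }{2}\leq n^{\ast }(t)\leq 1-c\,\mathrm{dist}(t,\Pi ),\qquad P(s,t)\leq 3\eta \quad \text{on different plateaus},  \label{ref}
\end{equation}
with a fixed $c>0$. From now on $S_{2}$ on $[0,t_{1}]$ is this fixed function of time.

\textit{Response to the pulses.} Let $\xi $ start from an old state with $-1\leq Y\leq 9$. Count the particles that have stayed in the spines since $t=0$ as being in the state $\tau =\infty $. By (\ref{old}) and the monotonicity of $\gamma _{2}$, their total flux into the shaft is at most $V^{3}$. In particular $n\geq \eta /2$ on $[0,t_{1}]$ for small $V$.

Write $R(n(t))=V+V^{2}\vartheta (t)$. For $h$ large enough, depending on $V$, formula (\ref{pump}) gives $-V\leq \vartheta \leq 1$ and
\begin{equation}
\vartheta \leq V\quad \text{if }n\leq 1-V^{2}/2,\qquad \qquad \vartheta \geq 1-V\quad \text{if }n\geq 1+V^{2}/2.  \label{switch}
\end{equation}
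The removal terms of $\xi $ and $\xi ^{\ast }$ differ by
\begin{equation*}
V^{2}\vartheta \,\frac{\xi _{2}^{\ast }}{n^{\ast }}+R(n)\left( \frac{\xi _{2}}{n}-\frac{\xi _{2}^{\ast }}{n^{\ast }}\right) ,
\end{equation*}
and the second term has norm $O(V)\Vert \xi -\xi ^{\ast }\Vert $. Gronwall's inequality gives $\Vert \xi -\xi ^{\ast }\Vert =O(V^{2})$. Duhamel's formula then gives
\begin{equation}
n(t)-n^{\ast }(t)=V^{2}\left[ Y-\int_{0}^{t}P(s,t)\vartheta (s)\,ds+O(V)\right] .  \label{duh}
\end{equation}
By (\ref{ref}) and (\ref{switch}), $|\vartheta |\leq V$ whenever $\mathrm{dist}(t,\Pi )\geq V$. Put $Q=\int_{0}^{t_{1}}\vartheta \,dt$, so that $|Q|\leq t_{1}$. The mass balance reads
\begin{equation}
N(t_{1})=N^{\ast }(t_{1})+V^{2}(Y-Q).  \label{mass}
\end{equation}

If $Y=-1$, then (\ref{duh}) gives $n\leq 1-V^{2}/2$ throughout, so $Q=O(V)$. If $Y\geq 3$ and $t\in \Pi $, the integral in (\ref{duh}) is at most $1+15\cdot 3\eta +O(V)=1.9+O(V)$. Hence $n\geq 1+V^{2}$ on every plateau, and $Q=16+O(V)$.

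\textit{The large pulse.} Put $S_{2}=\Gamma $ on $[t_{1},t_{2}]$, where $t_{2}=t_{1}+1$. Put $S_{2}=0$ from $t_{2}$ until the end of the period,
\begin{equation}
\Theta =t_{1}+\frac{N^{\ast }(t_{1})+\Gamma -1}{V+V^{2}}+\frac{1-\eta -11V^{2}}{V}.  \label{Theta}
\end{equation}
The following estimates hold as long as $N\geq \eta /2$. We shall see that this covers the whole period.

Let $c_{1}=\gamma _{1}/(2\gamma _{1}+2\mu /\beta )$. Since $\gamma _{2}\leq \mu /\beta $,
\begin{equation*}
\frac{d}{dt}(n-c_{1}N)\geq \gamma _{1}N-(\gamma _{1}+\mu /\beta )n-2V.
\end{equation*}
The right-hand side is positive when $n\leq c_{1}N$, provided $V<\gamma _{1}\eta /8$. So the inequality $n\geq c_{1}N$, which holds initially, persists. For large $h$ it gives $R(n)\geq V/2$. For $t_{2}\leq s\leq t$ we then have $N(s)\geq \eta /2+V(t-s)/2$, and hence
\begin{equation}
r(n(s))\leq \frac{4}{c_{1}\left( \eta /V+t-s\right) }.  \label{rbound}
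\end{equation}

\textit{Ageing in the presence of removal.} We claim that
\begin{equation}
\frac{n_{1}(t)}{N(t)}\rightarrow 0\qquad \text{as }t-t_{2}\rightarrow \infty ,  \label{age}
\end{equation}
uniformly in $\Gamma $, in large $h$ and in the initial state. This needs proof because removal favors the particles that spend time in the shaft.

Start a particle at time $t_{2}$ from the distribution $\xi (t_{2})/N(t_{2})$ and let it move without removal. Let $\iota (s)$ be the indicator that it is in the shaft. The survival weight of its path is a deterministic factor times
\begin{equation*}
Z=\exp \left( \int_{t_{2}}^{t}r(n(s))\iota (s)\,ds\right) \geq 1.
\end{equation*}
Therefore
\begin{equation}
\frac{n_{1}(t)}{N(t)}=\frac{E[Z\iota (t)]}{EZ}\leq \left( EZ^{2}\right) ^{1/2}\left( E\iota (t)\right) ^{1/2}.  \label{CS}
\end{equation}

Each visit to the shaft is followed by a stay in a spine longer than $L$ with probability $\Psi _{2}(L)$. So, from any state, the mean time spent in the shaft during an interval of length $L$ is at most $1/(\gamma _{1}\Psi _{2}(L))$, which is $O(L^{\mu })$ for $L\geq 1$. Split the range of $\eta /V+t-s$ into dyadic intervals and use (\ref{rbound}). From any state at any time $t^{\prime }\in [t_{2},t]$ we get
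\begin{equation*}
E\int_{t^{\prime }}^{t}2r(n(s))\iota (s)\,ds\leq const\sum_{j\geq 0}\left( 2^{j}\eta /V\right) ^{\mu -1}\leq \frac{1}{2}
\end{equation*}
for small $V$, because $\mu <1$. Expand $Z^{2}$ in time-ordered integrals and apply the Markov property to each term, as in Khas'minskii's lemma \cite{Kh}. This gives $EZ^{2}\leq \sum_{j\geq 0}2^{-j}=2$.

Let $u(s)$ be the probability of being in the shaft a time $s$ after starting there. The mean duration of a cycle is infinite, so $u(s)\rightarrow 0$ by the renewal theorem \cite[Ch.~XI]{Feller}. For a particle starting in a spine with any residence time, the density of the first exit time at $s$ is at most $\gamma _{2}(s)$. Hence, from any state and for $s>L$,
\begin{equation*}
E\iota (t_{2}+s)\leq \sup_{s^{\prime }\geq L}u(s^{\prime })+L\gamma _{2}(s-L).
\end{equation*}
Letting $s\rightarrow \infty $ and then $L\rightarrow \infty $, we obtain (\ref{age}) from (\ref{CS}).

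\textit{The end of the period.} Now fix $V$. From the time $t_{1}+O(1/\Gamma )$ onwards we have $N\geq 2/c_{1}$, and hence $n\geq 2$, until a time that tends to infinity with $\Gamma $. After that time $n=N-o(1)$ by (\ref{age}), and $N$ decreases at a rate of at least $V/2$.

Given $\epsilon >0$, we can therefore take $\Gamma $ so large that, outside a set of times in $[t_{1},\Theta ]$ of measure $O(\epsilon )$, the densities $n$ and $N$ lie on the same side of $1$ and $|n-1|\geq \epsilon $. Here the constant may depend on $V$. Recall also that $n\geq c_{1}\eta /2$. Taking $h$ large then gives
\begin{equation*}
\int_{t_{1}}^{t}\left| R(n)-V-V^{2}\mathbf{1}_{\{N>1\}}\right| dt^{\prime }=O(\epsilon ),\qquad t\leq \Theta .
\end{equation*}
Thus, up to an error $O(\epsilon )$, the mass after $t_{2}$ equals $N(t_{1})+\Gamma -(V+V^{2})(t-t_{1})$ until it reaches $1$, and then decreases at the rate $V$. Choose $\epsilon $ so that the error is at most $V^{3}$. By (\ref{mass}) and (\ref{Theta}), $N$ stays above $\eta -O(V^{2})$ on $[t_{2},\Theta ]$. It therefore never reaches $\eta /2$, which justifies the estimates on the whole period. At $t=\Theta $ we obtain
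\begin{equation*}
Y^{\prime }=11+\frac{Y-Q}{1+V}+O(V).
\end{equation*}
With the values of $Q$ found above, this is (\ref{return}).

It remains to check that the final state is old. For fixed $\tau _{0}$ and large $\Gamma $,
\begin{equation*}
\int_{0}^{\infty }\gamma _{2}\xi _{2}(\tau ,\Theta )\,d\tau \leq \gamma _{2}(0)\gamma _{1}\int_{\Theta -\tau _{0}}^{\Theta }n_{1}\,dt+\gamma _{2}(\tau _{0})N(\Theta ).
\end{equation*}
Choose $\tau _{0}$ with $\gamma _{2}(\tau _{0})\leq V^{3}/2$. On $[\Theta -\tau _{0},\Theta ]$ we have $N\leq 1+2V\tau _{0}$, so by (\ref{age}) $n_{1}\rightarrow 0$ uniformly there as $\Gamma \rightarrow \infty $. Hence (\ref{old}) holds at $t=\Theta $ if $\Gamma $ was chosen large enough.

\end{document}
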